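# Asynchronous Decentralized Online Learning under Average Staleness

Claude

*Autonomous unpublished manuscript*

Jiang, Zhang, Gu and Zhu [6] bounded the static regret of asynchronous decentralized online learning on a fixed connected graph with reliable links. Their bound is exponential in the worst delay in the system. We prove a bound that needs no graph, no limit on delays and no fixed set of active learners, and that holds against moving comparators. The expected regret is $O(\sqrt{(1+P)(T+U\log T)})$, where $P$ is the comparator's path length and $U/T$ is the average number of earlier gradients that a prediction would miss even with unlimited messages. Each learner stores and sends $O(\log T)$ vectors.

Section A reviews earlier work. Section B states the setting and the results. Section C presents the algorithm and checks that it can be implemented. Sections D and E prove the main theorem and its corollaries, and Section F gives three lower bounds.

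## A Related Work

We discuss two lines of research: decentralized online learning, and the work on delays and sketches from which our tools come.

### A.1 Decentralized Online Learning

For synchronous gossip on a fixed graph, nearly optimal regret is known [16]. This has been extended to feedback delays [11], compressed messages [19] and changing environments [15]. These methods rely on common rounds and a mixing matrix.

In the asynchronous setting, the AD-OGP algorithm of [6] exchanges one model and one weight per message. Suppose that there are $m$ learners on a graph of diameter $\mathcal D$, that each updates once in every $\Gamma_d$ events, and that message delays are at most $D^{msg}$. For a domain of diameter $F$ and gradients bounded by $G$, Theorem 1 and Corollary 1 of [6] give the tuned regret

$$O\Big(FG\sqrt{D^{proc}+B\,m^{5B}\,T}\Big),\qquad B=(\mathcal D+1)(D^{msg}+\Gamma_d), \tag{1}$$

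where $D^{proc}$ is the total processing delay.

The closest result to ours is that of Hsieh et al. [5]. Their delayed dual averaging has static regret $O(\sqrt{T+U})$, measured at the predicting learners. It needs the exact sum of the available gradients, and communication is unrestricted. On a general schedule, the direct implementations forward every gradient or one running sum per learner. Van der Hoeven et al. [14] compress the forwarded gradients on a fixed graph, where a message may hold as many gradients as the diameter.

Our result goes beyond these in three respects. *First*, it attains the bound of [5] on every schedule, up to a factor $\sqrt{\log T}$, with messages whose size does not depend on the network or the delays. *Second*, it allows moving comparators, which the regret bounds quoted from [5, 6] do not. *Third*, under the assumptions of [6], it removes the factor $m^{5B}$ from (1) with no logarithmic loss.

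### A.2 Delays and Sketches

Exponential constants also occur in the analysis of push-sum over lossy links [13]. With a central server, stochastic optimization is known to depend on average rather than maximal delay [7]. For a single online learner with delays, see [17] on dynamic regret and [12] on the reduction of delay to prediction drift.

We borrow Lamport's logical clocks [8], sliding-window priority sampling [2], and Cohen's historic inverse probability weights [3]. Choosing between competing histories follows Nakamoto's protocol [9], and our pivots are modeled on those of Pass and Shi [10]. Our contribution is a merge rule that keeps the losing history's gradients in expectation, together with a bound on the resulting disagreement for arbitrary schedules.

## B Setting and Main Results

A *schedule* is a finite sequence of predictions, local updates, transmissions and deliveries. Number the predictions $t=1,\dots,T$ in order of occurrence. At prediction $t$, learner $i_t$ plays its current model $\boldsymbol w_t\in\mathcal K$. It processes a subgradient $\boldsymbol g_t$ of $f_t$ at $\boldsymbol w_t$ in a later step, called *update $t$*. As in [6], predictions and updates are the $2T$ *events*.

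A message may be delivered to any learners, any number of times, after any delay, or never. Learners may join late and may leave for good.

Each learner has a *knowledge set*, which is used only in the analysis and is initially empty. Update $t$ adds the item $t$ to the set of $i_t$. A delivery adds to the receiver's set everything that the sender knew when it sent the message.

Let $j_t$ be a reference learner, and let $\hat{\boldsymbol w}_t$ be its model at prediction $t$. For comparators $\boldsymbol u_t\in\mathcal K$, define

$$\mathbf{Regret}=\sum_{t=1}^T\big(f_t(\hat{\boldsymbol w}_t)-f_t(\boldsymbol u_t)\big),\qquad P=\sum_{t=1}^{T-1}\|\boldsymbol u_{t+1}-\boldsymbol u_t\|.$$

With $P=0$, the choice $j_t\equiv j$ gives the regret of [6], and $j_t=i_t$ gives that of [5].

Let $I_t$ and $J_t$ be the knowledge sets of $i_t$ and $j_t$ at prediction $t$. Call a pair $s<t$ *missed* if $s\notin I_t\cap J_t$. The *total staleness* $U$ is the number of missed pairs. For $j_t=i_t$, it is the cumulative unavailability of [5].

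A schedule is *$\tau$-regular* if an item updated at event $e$ is known to all learners before event $e+\tau$. Finally, $D^{proc}$ is the sum over $t$ of the number of updates strictly between prediction $t$ and update $t$.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^n$ is compact and convex with diameter $F$. Each $f_t$ is convex and $G$-Lipschitz, and $\|\boldsymbol g_t\|\le G$. The schedule, losses, reference learners and comparators do not depend on the algorithm's random draws.

**Theorem 1.** *Under Assumption 1, on every schedule and for every $\eta>0$, Algorithm 1 satisfies*

$$\mathbb E[\mathbf{Regret}]\le\frac{F^2+6FP}{2\eta}+\frac{\eta G^2M}{2},\qquad M=T+52\,U(1+\ln T).$$

*On a $\tau$-regular schedule, the bound also holds with $M=T+13D^{proc}+117\tau T$. In both cases, the best $\eta$ gives $G\sqrt{(F^2+6FP)M}$.*

For example, suppose that $\sqrt T$ gradients are each missed by $\sqrt T$ predictions, and all others by $O(1)$ predictions. The static regret is then $O(\sqrt{T\log T})$, whereas a bound of order $\sqrt{\tau T}$ gives at best $T^{3/4}$. The theorem also applies when every learner makes one prediction and then leaves.

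**Corollary 1.** *Under the network assumptions of [6], put $\tau=\mathcal D(D^{msg}+\Gamma_d)$. With a tuned $\eta$,*

$$\mathbb E[\mathbf{Regret}]=O\Big(G\sqrt{F(F+P)(D^{proc}+\tau T)}\Big).$$

**Corollary 2.** *If $j_t=i_t$, a variant of Algorithm 1 that is given $M$ but not $P$ satisfies, for every comparator sequence,*

$$\mathbb E[\mathbf{Regret}]=O\Big(G\sqrt{F(F\log(2T)+P)\,M}\Big).$$

Compared with [6], these guarantees have a price. They hold in expectation, they use a uniform gradient bound, and a message has logarithmically many vectors rather than one. We leave open whether the logarithm in Theorem 1 can be removed on general schedules.

## C The Feasibility of AD-OGS

This section defines Asynchronous Decentralized Online Gradient-Sampling (AD-OGS) and shows that its steps can be computed from short messages.

At update $t$, the learner draws three independent uniform numbers in $[0,1]$: a *tag*, a *priority* $\rho_t$ and a *rank* $\xi_t$. All draws are distinct almost surely. The *counter* of $t$ is one more than the largest counter in the learner's knowledge set, or $1$ if that set is empty. The *key* $\kappa_t$ is the pair (counter, tag), ordered lexicographically. Thus $t$ has a larger key than every item known to its learner before the update.

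For a set $A$ of items, we use two summaries.

- The **ladder** $\mathrm{Lad}(A)$ is a list. Its first entry is the item of highest priority in $A$. Each further entry is the item of highest priority among those whose key exceeds that of the previous entry. Ladders are compared lexicographically by priority, and a proper prefix is smaller.
- The **sample** is $\mathrm{Smp}(A)=\{s\in A:\xi_s<p_s(A)\}$. Here $p_s(A)$ is the second smallest rank among the items of $A$ with keys above $\kappa_s$. If there are fewer than two such items, $p_s(A)=1$.

A *state* with knowledge set $A$ consists of a model, the keys and priorities of $\mathrm{Lad}(A)$, and the keys, ranks and gradients of $\mathrm{Smp}(A)$.

> **Algorithm 1** AD-OGS
>
> **Input:** Learning rate $\eta$ and a common point $\boldsymbol w_0\in\mathcal K$.
>
> **Initialize:** Model $\boldsymbol w\leftarrow\boldsymbol w_0$, with an empty ladder and sample.
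>
> **Prediction:** Play $\boldsymbol w$.
>
> **Update $t$:** Insert $t$ into both summaries and prune them. Set $\boldsymbol w\leftarrow\Pi_{\mathcal K}(\boldsymbol w-\eta\boldsymbol g_t)$.
>
> **Transmission:** Send the current state.
>
> **Delivery:**
> 1. Of the local and received states, call the one with the larger ladder the *base*. In a tie, take the local state. Let $A$ be its knowledge set and $A'$ that of the other state.
> 2. Set $\boldsymbol w$ to the model of the base.
> 3. For each $s\in\mathrm{Smp}(A\cup A')\setminus A$, in increasing order of keys, set $\boldsymbol w\leftarrow\Pi_{\mathcal K}\big(\boldsymbol w-\eta\boldsymbol g_s/p_s(A\cup A')\big)$.
> 4. Keep $\mathrm{Lad}(A\cup A')$ and $\mathrm{Smp}(A\cup A')$.

**Proposition 1.** *Every model lies in $\mathcal K$, and every step can be computed from the states involved. Each summary has expected size at most $2(1+\ln T)$, and has size at least $k$ with probability at most $2^{-k}(eT)^2$.*

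*Proof.* Every model is $\boldsymbol w_0$ or the output of a projection.

Enlarging a set can only decrease $p_s$. Hence an item of $\mathrm{Smp}(A\cup A')$ lies in $A$ if and only if it lies in $\mathrm{Smp}(A)$, and likewise for $A'$. This provides the membership test in step 3. It also gives $\mathrm{Smp}(A\cup A')\subseteq Y$, where $Y=\mathrm{Smp}(A)\cup\mathrm{Smp}(A')$.

Above any key, the two items of smallest rank in $A\cup A'$ belong to $\mathrm{Smp}(A\cup A')$. Therefore $p_s(A\cup A')=p_s(Y)$ and $\mathrm{Smp}(A\cup A')=\mathrm{Smp}(Y)$.

An item is on a ladder exactly when no item of larger key has higher priority. So the same reasoning computes the new ladder from the two old ones. The last entry of a ladder has the largest key, which supplies the counter for an update.

The keys are independent of the ranks. List $A$ by decreasing key. The $r$-th item is sampled exactly when its rank is among the two smallest of the first $r$. Successive relative ranks in a uniform permutation are independent, so these events are independent and have probabilities $\min\{1,2/r\}$. Their probabilities sum to at most $2(1+\ln T)$, and hence $\mathbb E\,2^{|\mathrm{Smp}(A)|}\le(eT)^2$. Markov's inequality gives the tail bound. For the ladder, the probabilities are $1/r$. □

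## D Proof of Theorem 1

The proof has three steps. We first write each model as a weighted gradient descent run, and find items at which these runs agree. We then bound the regret by the number of pairs that such items fail to separate. Finally, we estimate that number.

### D.1 Formulate Histories and Pivots

Give each state a *history*: an ordering of its knowledge set in which each item carries a *context* set. Initial histories are empty.

- Update $t$ appends $t$. Its context is $S_t$, the learner's knowledge set just after the update.
- A delivery takes the history of the base and appends all of $A'\setminus A$ in key order, each item with context $A\cup A'$.

An item $s$ with context $C$ has the weight

$$\omega_s(C)=\mathbf 1\{\xi_s<p_s(C)\}/p_s(C).$$

Note that $\omega_t(S_t)=1$. By induction, the model of a state is obtained from $\boldsymbol w_0$ by the steps $\boldsymbol w\mapsto\Pi_{\mathcal K}(\boldsymbol w-\eta\,\omega_s(C)\boldsymbol g_s)$ along its history.

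Histories and contexts depend only on the schedule, tags and priorities. We write $\mathbb E_\xi$ for expectation over the ranks with these held fixed.

**Lemma 1.** *Fix sets $C\ni s$ and $C'\ni t$, where $s\ne t$.*

*(a) Given all ranks except $\xi_s$, the weight $\omega_s(C)$ has mean $1$.*

*(b) $\mathbb E_\xi[\omega_s(C)\,\omega_t(C')]=1$.*

*(c) $\mathbb E_\xi[\omega_s(C)^2]=\max\{1,r\}$, where $r=|\{y\in C:\kappa_y>\kappa_s\}|$.*

*Proof.* Part (a) holds because $p_s(C)$ does not involve $\xi_s$. For (b), assume by symmetry that $\kappa_s<\kappa_t$. Then $\omega_t(C')$ does not involve $\xi_s$ either, and we apply (a) twice.

For (c), the second moment is $\mathbb E_\xi[1/p_s(C)]$. This is $1$ if $r\le1$. Otherwise, $p_s(C)$ has density $r(r-1)x(1-x)^{r-2}$, and the expectation is $r$. □

Every knowledge set containing $z$ contains $S_z$. Call $z$ a **pivot** if every item $y$ with $\rho_y>\rho_z$ satisfies $y\in S_z$ or $z\in S_y$.

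**Lemma 2.** *Let $z$ be a pivot. The history created at update $z$, including its contexts, is a prefix of the history of every state whose knowledge set contains $z$.*

*Proof.* By induction over the steps, it suffices to consider a delivery with knowledge sets $X\not\ni z$ and $Y\ni z$, and to show that $Y$ has the larger ladder.

Let $y\in X$ satisfy $\rho_y\ge\rho_z$. We cannot have $z\in S_y$, since $S_y\subseteq X$. Thus $y\in S_z\setminus\{z\}$, which gives

$$y\in Y\quad\text{and}\quad\kappa_y<\kappa_z. \tag{2}$$

Suppose that the two ladders share their first $i\ge0$ entries, all with keys below $\kappa_z$. Then the ladder of $Y$ has a next entry, whose priority is at least $\rho_z$. If the ladder of $X$ has no next entry, or has one of lower priority, we are done. Otherwise its next entry satisfies (2). That entry is then also the next entry for $Y$, and the supposition holds for $i+1$. Since ladders are finite, $Y$ eventually wins. □

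For each $t$, let $R_t$ be the largest set $S_z$ over pivots $z\in I_t\cap J_t$. These sets are nested by Lemma 2. If there is no such pivot, put $R_t=\emptyset$. Then

$$R_t\subseteq I_t\cap J_t\subseteq\{1,\dots,t-1\}.$$

Call a pair $s<t$ *unsettled* if $s\notin R_t$. Put $n_t=t-1-|R_t|$, so that $N=\sum_tn_t$ is the number of unsettled pairs.

### D.2 Derive a General Bound in Terms of Unsettled Pairs

For the analysis, append deliveries that bring every learner's final state to one learner. The resulting *reference history* contains all $T$ items, and Lemma 2 applies to it. In this history, let item $t$ have position $\pi(t)$, context $C_t$ and weight $\omega_t$. Let $\boldsymbol v_t$ be the model just before the step for $t$.

**Lemma 3.** *We have $\sum_t\mathbb E_\xi[\omega_t^2]\le T+N$ and $\sum_t|\pi(t)-t|\le2N$.*

*Proof.* Suppose that $y\in C_t$ and $\kappa_y>\kappa_t$. We claim that the pair formed by $y$ and $t$ is unsettled. If $y\in R_t$, then $y\in I_t$, so $\kappa_y<\kappa_t$, a contradiction. If $t\in R_y$, then Lemma 2 gives $C_t\subseteq R_y$, which is impossible because $y\notin R_y$. The key inequality ensures that each pair is counted at most once. Lemma 1(c) now gives the first bound.

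The set $R_t$ is a prefix of the reference history and does not contain $t$. Hence every inversion of $\pi$ is an unsettled pair. As in [4], $|\pi(t)-t|$ is at most the number of inversions involving $t$, which gives the second bound. □

**Lemma 4.** *Let the $\boldsymbol g_t$ be any vectors of norm at most $G$, each determined by the draws of the items in $I_t$. Then*

$$\sum_t\mathbb E_\xi\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u_t\rangle\le\frac{F^2+6FP}{2\eta}+\frac{\eta G^2}{2}(T+9N), \tag{3}$$

$$\sum_t\mathbb E_\xi\|\hat{\boldsymbol w}_t-\boldsymbol w_t\|\le2\eta GN. \tag{4}$$

*Proof.* By Lemma 2, the runs that produce $\boldsymbol w_t$, $\hat{\boldsymbol w}_t$ and $\boldsymbol v_t$ share their first $|R_t|$ steps. The first two runs have at most $n_t$ further steps each. The third has $\pi(t)-1-|R_t|$ further steps. None of these steps belongs to item $t$.

A step of weight $\omega$ moves the model by at most $\eta G\omega$. Lemma 1(a) therefore proves (4). Lemma 1(b) gives

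$$\sum_t\mathbb E_\xi\big[\omega_t\|\boldsymbol w_t-\boldsymbol v_t\|\big]\le\eta G\sum_t\big(n_t+\pi(t)-1-|R_t|\big)=2\eta GN, \tag{5}$$

where the equality uses $\sum_t\pi(t)=\sum_tt$.

Neither $\boldsymbol g_t$ nor $\boldsymbol w_t$ depends on $\xi_t$. By Lemma 1(a), the left side of (3) thus equals

$$\sum_t\mathbb E_\xi\Big[\omega_t\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol v_t\rangle+\omega_t\langle\boldsymbol g_t,\boldsymbol v_t-\boldsymbol u_{\pi(t)}\rangle+\omega_t\langle\boldsymbol g_t,\boldsymbol u_{\pi(t)}-\boldsymbol u_t\rangle\Big].$$

We bound the three sums separately.

(i) By (5), the first sum is at most $2\eta G^2N$.

(ii) For the second, we use the argument of [21]. Let $\boldsymbol v_t^+$ be the reference model just after the step for $t$. Since projection is nonexpansive,

$$\omega_t\langle\boldsymbol g_t,\boldsymbol v_t-\boldsymbol u_{\pi(t)}\rangle\le\frac{\|\boldsymbol v_t-\boldsymbol u_{\pi(t)}\|^2-\|\boldsymbol v_t^+-\boldsymbol u_{\pi(t)}\|^2}{2\eta}+\frac{\eta G^2\omega_t^2}{2}.$$

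Sum in the reference order. Replacing $\boldsymbol u_k$ by $\boldsymbol u_{k+1}$ changes a squared distance by at most $2F\|\boldsymbol u_{k+1}-\boldsymbol u_k\|$. By Lemma 3, the second sum is at most

$$\frac{F^2+2FP}{2\eta}+\frac{\eta G^2}{2}(T+N).$$

(iii) The third sum is at most $G\sum_t\|\boldsymbol u_{\pi(t)}-\boldsymbol u_t\|$. Put $h=F/(\eta G)$. By Lemma 3, at most $2N/h$ items have $|\pi(t)-t|>h$, and each contributes a distance of at most $F$. For the other items, bound the distance by the sum of the increments $\|\boldsymbol u_{k+1}-\boldsymbol u_k\|$ between the two indices. Each increment is used by at most $2h$ items. The third sum is therefore at most

$$G(2FN/h+2hP)=2\eta G^2N+2FP/\eta.$$

Adding (i)–(iii) proves (3). □

By convexity and the Lipschitz property,

$$f_t(\hat{\boldsymbol w}_t)-f_t(\boldsymbol u_t)\le G\|\hat{\boldsymbol w}_t-\boldsymbol w_t\|+\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u_t\rangle.$$

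Lemma 4 now yields the general bound

$$\mathbb E[\mathbf{Regret}]\le\frac{F^2+6FP}{2\eta}+\frac{\eta G^2}{2}\big(T+13\,\mathbb E N\big). \tag{6}$$

### D.3 Analyze the Effect of Random Priorities

It remains to show that pivots are frequent. The first estimate uses no property of the schedule.

**Lemma 5.** *On every schedule, $\mathbb EN\le4U(1+\ln T)$.*

*Proof.* Let $a_z$ and $b_z$ count the missed pairs whose larger and smaller member, respectively, is $z$. Put $c_z=a_z+b_z$. Then $\sum_za_z=\sum_zb_z=U$.

Fix $s<t$, and put $d=t-s$ and $W=\{s,\dots,t-1\}$. Let $Z$ be the item of highest priority in $W$, which is uniform on $W$. We have $s\in S_Z\subseteq R_t$ unless one of the following occurs.

(i) The pair $Z<t$ is missed. This has probability at most $a_t/d$.

(ii) We have $s<Z$, and this pair is missed. This has probability at most $b_s/d$.

(iii) The item $Z$ is not a pivot. If $y\neq z$ does not form a missed pair with $z$, then $y\in S_z$ or $z\in S_y$. So $z$ is a pivot whenever its priority exceeds those of its $c_z$ partners in missed pairs. For $z\in W$, it follows that

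$$\Pr[Z=z\text{ and }z\text{ is not a pivot}]\le\frac1d-\frac1{d+c_z}\le\frac{c_z}{d^2}.$$

Combining the three cases,

$$\Pr[s\notin R_t]\le\frac{a_t+b_s}{d}+\frac1{d^2}\sum_{z\in W}c_z.$$

Each item lies in at most $d$ windows of length $d$. Summing over the pairs with $t-s=d$ therefore gives at most $4U/d$. Summing over $d$ proves the lemma. □

**Lemma 6.** *On a $\tau$-regular schedule, $\mathbb EN\le D^{proc}+9\tau T$.*

*Proof.* Let $q_t$ be the number of updates before prediction $t$. In the order of updates, item $t$ has position $q_t+1$ plus its processing delay. Summing the positions gives $\sum_t(t-1-q_t)=D^{proc}$. It thus suffices to prove $\mathbb E[q_t-|R_t|]\le9\tau$.

Going backward from prediction $t$, cut the preceding updates into blocks of $3\tau$, leaving a remainder at the start. Call a full block *good* if its item $z$ of highest priority lies in its middle third. The full blocks are good independently, each with probability $1/3$.

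In a good block, $z$ is more than $\tau$ events away from prediction $t$ and from every update outside the block. By regularity, $z$ is a pivot, $z\in I_t\cap J_t$, and $S_z$ contains all items updated before the block.

If the $i$-th block is good, we conclude that $q_t-|R_t|\le3\tau i$. The same inequality holds trivially when $i$ exceeds the number of full blocks. Hence $(q_t-|R_t|)/(3\tau)$ is stochastically dominated by a geometric variable of mean $3$. □

Substituting Lemmas 5 and 6 into (6) proves Theorem 1.

## E Proofs of the Corollaries

*Proof of Corollary 1.* In [6], a learner sends to all its neighbors after each update. An item updated at event $e$ reaches them before event $e+D^{msg}+1$. Each further hop takes at most $\Gamma_d+D^{msg}$ events. The schedule is therefore $\tau$-regular, and Theorem 1 applies. □

*Proof of Corollary 2.* We use a grid of learning rates, as in [20]. Put $E=1+\lceil\log_2\sqrt{6T}\rceil$. The state holds models $\boldsymbol w^e$ with rates $\eta_e=2^eF/(G\sqrt M)$ for $0\le e<E$, together with a vector $\boldsymbol\lambda$ in the probability simplex. The learner plays $\sum_e\lambda_e\boldsymbol w^e$.

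Every $\boldsymbol w^e$ is updated with the subgradient $\boldsymbol g_t$ at the played point. The vector $\boldsymbol\lambda$ is updated by projected gradient steps with

$$\boldsymbol\ell_t=\big(\langle\boldsymbol g_t,\boldsymbol w_t^e-\boldsymbol w_0\rangle\big)_{0\le e<E},\qquad\|\boldsymbol\ell_t\|\le FG\sqrt E.$$

All components use the same summaries, and each sampled item also carries its $\boldsymbol\ell_t$. For every $e$, convexity gives

$$\mathbf{Regret}\le\sum_t\big(\langle\boldsymbol\ell_t,\boldsymbol\lambda_t\rangle-\ell_{t,e}\big)+\sum_t\langle\boldsymbol g_t,\boldsymbol w^e_t-\boldsymbol u_t\rangle.$$

Inequality (3) applies to both sums, and $T+9\,\mathbb EN\le M$. The simplex has diameter $\sqrt2$. With the rate $\sqrt2/(FG\sqrt{EM})$ for $\boldsymbol\lambda$, the first sum has expectation at most $FG\sqrt{2EM}$.

Since $P\le F(T-1)$, some $\eta_e$ lies in $[\eta^*,2\eta^*]$, where $\eta^*=\sqrt{F^2+6FP}/(G\sqrt M)$. For this $e$, the second sum has expectation at most $\frac32G\sqrt{(F^2+6FP)M}$. □

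## F Lower Bounds

We examine in turn arbitrary algorithms, deterministic algorithms with short messages, and AD-OGP. The reference learner $j$ is fixed throughout.

### F.1 Arbitrary Algorithms

The following adaptation of the block construction of [18] shows that the $\tau T$ term in Corollary 1 is optimal. It also shows that the general bound in Theorem 1 is minimax optimal up to $O(\sqrt{\log T})$.

**Proposition 2.** *Take any connected graph with $m$ nodes and diameter $\mathcal D\ge2$, an even $\Gamma_d\ge4m$, and any $D^{msg}\ge0$ and $P\ge0$. Put $\tau=\mathcal D(D^{msg}+\Gamma_d)$ and $k=1+\lfloor P/F\rfloor$, and let $T\ge k\tau$. There is a schedule satisfying the assumptions of [6], with $D^{proc}=0$ and $U\le\tau T$, on which every algorithm has*

$$\mathbb E[\mathbf{Regret}]\ge\tfrac1{32}G\sqrt{F(F+P)\tau T}$$

*for some linear losses and some comparators of path length at most $P$. Messages may have any size.*

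*Proof.* Choose $i$ and $j$ at distance $\mathcal D$. Each prediction is followed at once by its update and a transmission, and every message has delay $D^{msg}$. The schedule has a period of $\Gamma_d$ events. In each period, the learners other than $i$ act once each, in nonincreasing order of distance from $i$. Then $i$ makes the remaining $\Gamma_d/2-m+1\ge\Gamma_d/4$ predictions. This schedule is $\tau$-regular with $D^{proc}=0$, so $U\le\tau T$.

Consider information that arises at $i$ in some period, which we call period 1. By induction on $d$, no learner at distance at least $d$ from $i$ transmits it before period $d+1$. Reaching $j$ also takes more than $\mathcal DD^{msg}$ events. So $j$ does not receive it during the first $h$ periods, where

$$h=\max\{\mathcal D-1,\lfloor\mathcal DD^{msg}/\Gamma_d\rfloor\},\qquad\tau/4\le h\Gamma_d\le\tau.$$

Form $k$ groups of $b=\lfloor2T/(kh\Gamma_d)\rfloor\ge T/(kh\Gamma_d)$ blocks, each block consisting of $h$ periods. Choose a segment of length $F$ in $\mathcal K$, with midpoint $\boldsymbol c$ and unit direction $\boldsymbol e$. In each block, give $i$ the loss $\sigma G\langle\boldsymbol e,\boldsymbol w-\boldsymbol c\rangle$, with a fresh uniform sign $\sigma$ for that block. All other losses are zero.

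The expected loss of $j$ is zero. Let the comparator be the better endpoint of the segment in each group, so its path length is at most $(k-1)F\le P$. By Khintchine's inequality, a sum of $b$ independent signs has expected absolute value at least $\sqrt{b/2}$. The expected regret is thus at least

$$k\cdot\frac{FG}{2}\cdot\frac{h\Gamma_d}{4}\sqrt{b/2}\ \ge\ \frac{FG}{8}\sqrt{k\tau T/8}.$$

Use $k\ge(F+P)/(2F)$, and fix signs that attain at least the average. □

### F.2 Deterministic Algorithms

With short messages, no deterministic algorithm has a guarantee like Theorem 1. The proof adapts the pigeonhole argument for counting distinct elements [1].

**Proposition 3.** *Let $\mathcal K=[-1,1]$, $G=1$ and $T\ge24b$. Every deterministic algorithm with $b$-bit messages has static regret at least $T/24$ on some instance with $U\le24bT$. This holds even if learners have distinct identities.*

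*Proof.* Put $\nu=8b$. By greedy selection and Hoeffding's inequality, there are at least $e^{\nu/8}>2^b$ words in $\{0,1\}^\nu$ with pairwise Hamming distance at least $\nu/4$. In a pool of $2\nu$ learners indexed by $\{1,\dots,\nu\}\times\{0,1\}$, a word $x$ selects the learners $(r,x_r)$.

We construct two executions with $\lfloor T/(3\nu)\rfloor$ stages that $j$ cannot distinguish. Each stage uses two fresh pools, with losses $w$ and $-w$, and four fresh relays. First, $j$ transmits. Each activated pool member receives this message, predicts, updates and transmits. Each relay then hears the learners selected by one word, in order of $r$, and reports to $j$. Relays 1 and 2 listen to the first pool, and relays 3 and 4 to the second. Only learners heard by some relay are activated.

By the pigeonhole principle, relay 2 sends the same report for two words $x\ne x'$, and relay 4 does so for two words $y\ne y'$. Assign the words $(x,x',y,y)$ to the relays in the first execution, and $(x,x,y,y')$ in the second. Learner $j$ receives identical reports, so it plays the same point $w$ in each stage of both executions.

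The total loss of a stage is $dw$ in the first execution and $-d'w$ in the second, where $d,d'\ge\nu/4$. Against the comparators $-1$ and $1$, respectively, the two regrets of the stage sum to

$$d(1+w)+d'(1-w)\ge\nu/2.$$

There are at least $T/(6\nu)$ stages, so one execution has regret at least $T/24$.

A stage has at most $3\nu$ predictions, and each misses only items of its own stage. Let $j$ make any remaining predictions one at a time, with zero loss. Then $U\le3\nu T=24bT$. □

### F.3 The Algorithm AD-OGP

Finally, an exponential dependence on the delays in (1) cannot be avoided by a better analysis of AD-OGP.

**Proposition 4.** *Take two adjacent learners, $\mathcal K=[-1,1]$, $w_0=0$, $G=1$ and $D^{msg}=D^{proc}=0$. Let $q\ge2$, $\Gamma_d=2(q+1)$ and $T=(q+1)L$. For every $\eta>0$, AD-OGP has static regret at least $\frac12\min\{L,\sqrt{2^{q-3}L}\}$ on some instance.*

*Proof.* In each of $L$ periods, learner $j=1$ acts $q$ times and then learner 2 acts once. In AD-OGP, an update replaces $w_i$ by $\Pi_{\mathcal K}(w_i-\eta g/y_i)$ and sends half of the weight $y_i$ to the other learner. The receiver moves to a convex combination of the two points. After each delivery, $y_1+y_2=2$.

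(i) Before its $(q-1)$-th update in a period, learner 1 has $y_1\le2^{3-q}$. Let $\sigma$ be the sign of its current point, with $\sigma=1$ at zero. Give it the losses $\sigma w$ and then $-\sigma w$, and set all other losses to zero. Every fixed comparator has total loss zero, so the regret is at least $L\min\{1,\eta2^{q-3}\}$. Since AD-OGP is deterministic, these losses can be fixed in advance.

(ii) Alternatively, give learner 2 the loss $w$ and learner 1 zero loss. Learner 2 always updates with $y_2\ge1$, so $\min\{w_1,w_2\}$ falls by at most $\eta$ per period. Against $-1$, the regret is at least

$$\sum_{r=0}^{L-1}\max\{0,1-r\eta\}\ge\tfrac12\min\{L,1/\eta\}.$$

Use (i) if $\eta\ge(2^{q-3}L)^{-1/2}$, and (ii) otherwise. □
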